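# Double Sampling Cannot Replace the Second Timescale of Greedy-GQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ features, Greedy-GQ finds stationary points of the projected Bellman error by maintaining $N$ auxiliary weights. These are usually explained as a substitute for a second independent sample. We determine, within a factor of two, how many of them additional samples can replace. Consider any smooth stochastic approximation rule that keeps $k$ auxiliary weights and reads $m$ transitions per update. We construct an open set of two-action problems, each with a unique stationary point, on which the rule can have that point as a nondegenerate equilibrium only if $k+2m\ge N+1$. A determinantal variant of Greedy-GQ succeeds with $k+m=N+1$. Double sampling therefore saves at most three of the $N$ weights. Removing all of them takes exactly $N+1$ samples per update. For $2\le m\le N/2+1$, we also find the exact accuracy up to which a rule without auxiliary weights can guarantee descent.

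## I. Introduction

Off-policy reinforcement learning with function approximation can diverge. Greedy-GQ [2] addresses this by descending the mean squared projected Bellman error $J$. The gradient of $J$ involves a product of expectations, which one transition cannot estimate without bias. This is called the double sampling problem. The standard remedy [3] is to learn $N$ auxiliary weights on a second timescale, alongside the $N$ value weights.

Wang, Zhou and Zou [1] showed that Greedy-GQ drives $\mathbb E\|\nabla J\|^2$ to zero at rate $\mathcal O(1/\sqrt T)$, with an extra logarithm under Markovian sampling. Most of their analysis controls the tracking error of the auxiliary weights. They also gave a nested-loop variant in which large batches simplify this task. Their comparison of the two designs raises a question: **how much of the second timescale can be removed by reading more samples per update, if the error must still vanish?**

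For policy evaluation, two samples remove all of it [7], [8]. We show that for the control problem of [1], they remove almost none.

| $k$ auxiliary weights, $m$ samples per update | Impossible (Theorem 1) | Possible (Theorem 2) |
|---|---|---|
| general | $k+2m\le N$ | $k+m=N+1$ |
| double sampling, $m=2$ | $k\le N-4$ | $k=N-1$ |
| one timescale, $k=0$ | $m\le N$ | $m=N+1$ |

### A. Main Challenges and Contributions

Our lower bound allows the update to depend nonlinearly on its weights and arbitrarily on its $m$ samples. The auxiliary weights need not estimate any prescribed quantity. The only structure left is that the mean update is a polynomial of degree at most $m$ in the law of a transition.

For $m=1$, the laws that share an equilibrium form an affine space. For $m\ge2$ they form a curved variety, and correctness constrains only one of its components. Our main technical contribution is an inequality between the codimension of that component and the degree of its equations (Proposition 1).

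We complement this with a family of algorithms that runs from Greedy-GQ at $m=1$ to an ordinary stochastic gradient method at $m=N+1$. We also give an exact accuracy threshold for small batches (Theorem 3).

### B. Related Work

**Greedy-GQ.** Finite-time upper bounds are known for the vanilla algorithm [1], [4] and for its mini-batch and variance-reduced variants [5], [6]. All of them keep $N$ auxiliary weights.

**Gradient TD with one weight vector.** Yao [7] and Qian and Zhang [8] replace the auxiliary weights by a second sample. They treat policy evaluation, where the projected Bellman equation has a solution. In control it can be unsolvable on an open set of problems, and our lower bound applies there.

**Elicitation complexity.** Bounding dimension through the set of distributions that satisfy given estimating equations is an idea from property elicitation [9], [10]. The closest framework is that of Casalaina-Martin et al. [11], who introduced the trade-off between dimension and number of observations. Their geometric lower bounds on the number of observations concern one-dimensional reports, while [9], [10] concern one observation. Here both parameters may be of order $N$. We know of no earlier bound of this kind for $J$.

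**Tools.** Our algorithm uses the determinant identity behind determinantal averaging [12]. Theorem 3 combines polynomial estimators of an inverse covariance [13], classical Chebyshev instances [14], and symmetrization [15]. The degeneration in Appendix B follows the idea of Borel's fixed point theorem [16].

## II. Preliminaries

### A. Markov Decision Process

Fix finite state and action spaces, rewards $r(s,a,s')$, and a discount factor $\gamma\in(0,1)$. A transition kernel and a behavior policy induce a stationary law $P$ of the transition $O=(s,a,s')$. Let $\mathcal P$ be the set of strictly positive laws under which $s$ and $s'$ have the same marginal, denoted $\mu$. Each $P\in\mathcal P$ comes from a kernel and a behavior policy with a uniformly ergodic state chain. Topology and Lebesgue measure on $\mathcal P$ are those of its affine hull.

### B. Linear Function Approximation and Greedy-GQ

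The features satisfy $\phi_{s,a}\in\mathbb R^N$ and $\|\phi_{s,a}\|\le1$, with $N\ge2$. The target policy is the softmax $\pi_\theta(a|s)\propto\exp(\sigma\theta^\top\phi_{s,a})$, with $\sigma>0$. Write $\phi=\phi_{s,a}$ and

$$\bar V_{s'}(\theta)=\sum_{a'}\pi_\theta(a'|s')\,\theta^\top\phi_{s',a'},\qquad \delta(\theta)=r+\gamma\bar V_{s'}(\theta)-\theta^\top\phi .$$

Let $F(\theta)=\mathbb E_P[\delta(\theta)\phi]$ and $C=\mathbb E_P[\phi\phi^\top]$. Let $A(\theta)$ be the matrix with columns $\partial_jF(\theta)$. All three are linear in $P$. The objective and its gradient are

$$J=F^\top C^{-1}F,\qquad \tfrac12\nabla J=A^\top C^{-1}F=-F+\gamma\,\mathbb E_P[\nabla\bar V_{s'}\phi^\top]\,\omega^*,\tag{1}$$

where $\omega^*(\theta)=C^{-1}F(\theta)$. We add a subscript $P$ when needed. Greedy-GQ moves $\theta$ along $\delta\phi-\gamma(\omega^\top\phi)\nabla\bar V_{s'}$ and moves $\omega$ along $(\delta-\omega^\top\phi)\phi$.

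### C. Update Rules

A **$(k,m)$-rule** has a state $x=(\theta,w)\in\mathbb R^{N}\times\mathbb R^{k}$ and performs

$$x_{t+1}=x_t+D_t\,h(x_t;O_{t,1},\dots,O_{t,m}).$$

Here $h$ is any function that is continuously differentiable in $x$, and $D_t$ is a diagonal matrix of positive step-sizes. The function $h$ may depend on everything except $P$. In the i.i.d. setting, the $m$ transitions are independent with law $P$. In the Markovian setting, they are consecutive transitions of the behavior chain.

Let $\bar h_P(x)$ be the stationary mean of $h$. An **equilibrium** is a zero of $\bar h_P$, and it is **nondegenerate** if $\partial_x\bar h_P$ is invertible there. Every exponentially stable equilibrium of the mean dynamics is nondegenerate. Under the usual decreasing step-sizes with divergent sums, any limit of the iterates is almost surely an equilibrium.

Vanilla Greedy-GQ is an $(N,1)$-rule, and its version with mini-batches of size $B$ is an $(N,B)$-rule. A nested-loop method whose inner loop restarts from a fixed vector is a $(0,m)$-rule, where $m$ counts the samples in one outer iteration.

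## III. Lower Bound on Weights and Samples

### A. Technical Assumptions

We need the unknown law to be able to move each quantity in (1).

**Assumption 1 (Richness).** For every $\theta$, the linear map $P\mapsto(A(\theta),F(\theta),C)$ sends the signed measures with zero $s$- and $s'$-marginals onto $\mathbb R^{N\times N}\times\mathbb R^N\times\mathrm{Sym}_N$.

This implies $C\succ0$ on $\mathcal P$, so every $P\in\mathcal P$ satisfies Assumptions 1–4 of [1]. The following lemma shows that richness is compatible with a benign objective.

**Lemma 1.** For all $N,\gamma,\sigma$, there is a two-action model satisfying Assumption 1, and a nonempty open set $\mathcal U\subset\mathcal P$, with the following property. For each $P\in\mathcal U$, the function $J_P$ has exactly one stationary point $\theta^*_P$ in $\mathbb R^N$. It is the global minimizer, $\nabla^2J_P(\theta^*_P)\succ0$, and $J_P(\theta_P^*)>0$.

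The proof is in Appendix C.

### B. Main Result

**Theorem 1.** Let Assumption 1 hold, and fix a $(k,m)$-rule in either sampling setting. Suppose that

(a) $k+2m\le N$, or

(b) $k=0$ and $m\le N$.

Let $\mathcal E$ be the set of $P\in\mathcal P$ for which the rule has a nondegenerate equilibrium $(\theta,w)$ with $\nabla J_P(\theta)=0$ and $J_P(\theta)>0$. Then $\mathcal E$ is meagre. If $h$ is real-analytic in $x$, then $\mathcal E$ also has measure zero.

The proof is in Appendices A and B. Since the only stationary point on $\mathcal U$ has $J_P>0$, Fatou's lemma gives the following consequence for the error criterion of [1].

**Corollary 1.** In the model of Lemma 1, suppose (a) or (b) holds, and let $P\in\mathcal U\setminus\mathcal E$. Take any initialization and step-sizes under which the iterates converge to a nondegenerate equilibrium with positive probability. Then

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla J_P(\theta_t)\|^2>0 .$$

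### C. Discussion on Technical Challenges

The laws that share a given equilibrium satisfy $N+k$ equations of degree at most $m$. If the rule is correct, these equations must locally force a certain $(2N-1)\times N$ matrix to have a kernel. Nothing is known about their other solutions, so we cannot assume that the minors of this matrix lie in the ideal they generate.

We work instead with the wedge product of the differentials of the equations. Its degree limits how fast the normal space of the relevant component can turn. We show that this limit survives a degeneration to a variety that is invariant under triangular changes of the features. On such a variety, the kernel forces the normal space to turn quickly along explicit orbits.

### D. Discussion on Theoretical Results

The condition $J_P>0$ is what separates control from evaluation. Two independent samples estimate $-A^\top F$ without bias, and this vector vanishes at every root of $F$. For a fixed target policy, $F$ is affine and generically has a root. With a softmax target policy, Lemma 1 shows that roots can be absent on an open set. The minimizer then depends on $C^{-1}$, and this dependence is what costs weights or samples.

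## IV. Determinantal Greedy-GQ

### A. Algorithm

Let $1\le m\le N+1$, $n=m-1$ and $k=N-n$. Split the coordinates into $I=\{1,\dots,n\}$ and its complement $K$. We store only the $K$-part $w$ of the auxiliary vector and recover the $I$-part by Cramer's rule.

**Algorithm 1.** At each iteration, draw independent transitions $O_1,\dots,O_m$. Let $\phi_i$ and $\delta_i$ be the feature vector and TD error of $O_i$, and let $\phi_i^{(i)}$ be the $i$-th coordinate of $\phi_i$.

1. For $i\le n$, let row $i$ of $\hat C\in\mathbb R^{n\times n}$ be $\phi_i^{(i)}(\phi_i^I)^\top$, and let $\hat b_i=\phi_i^{(i)}(\delta_i-w^\top\phi_i^K)$.
2. Set $\hat\Delta=\det\hat C$ and $\hat\omega=(\operatorname{adj}(\hat C)\hat b,\ \hat\Delta w)\in\mathbb R^N$.
3. Update

$$\theta\leftarrow\theta+\alpha\big(\hat\Delta\,\delta_m\phi_m-\gamma(\hat\omega^\top\phi_m)\nabla\bar V_{s'_m}(\theta)\big),\qquad w\leftarrow w+\beta\big(\hat\Delta\,\delta_m-\hat\omega^\top\phi_m\big)\phi_m^K .$$

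An empty determinant equals one, so $m=1$ gives Greedy-GQ.

### B. Exactness and Finite-Time Error Bound

**Theorem 2.** Consider Algorithm 1 in the i.i.d. setting, with $C\succeq\lambda I\succ0$.

(a) Its equilibria are exactly the points $(\theta,\omega^*_K(\theta))$ with $\nabla J(\theta)=0$. Such a point is nondegenerate whenever $\nabla^2J(\theta)$ is invertible.

(b) Let $\tau_R$ be the first time that $\|x_t\|>R$. Take $\beta=T^{-1/2}$ and $\alpha=\eta\beta$, where $\eta>0$ is small enough in terms of the problem and $R$. Then

$$\frac1T\sum_{t<T}\mathbb E\big[\|\nabla J(\theta_t)\|^2\,\mathbf 1\{t<\tau_R\}\big]=\mathcal O(1/\sqrt T).$$

The stopping time plays the role of the radius bound in [1]. The proof is in Appendix D.

Call a rule *exact* if, for every $P\in\mathcal U$, it has a nondegenerate equilibrium with $\theta=\theta_P^*$. A nonempty open set is not meagre, so Theorems 1 and 2 give the trade-off.

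**Corollary 2.** Let $k^*(m)$ be the least number of auxiliary weights of an exact rule with $m$ i.i.d. samples per update. For $1\le m\le N+1$,

$$N+1-2m\ \le\ k^*(m)\ \le\ N+1-m .$$

Moreover, $k^*(m)=0$ if and only if $m\ge N+1$.

## V. Optimal Accuracy with Small Batches

A rule without auxiliary weights can still descend $J$ until the gradient is small. We now find the exact threshold. Define the normalized gradient

$$\chi(\theta)=\frac{\|\nabla J(\theta)\|}{2\,\|C^{-1/2}A(\theta)\|\sqrt{J(\theta)}}\in[0,1],$$

with $0/0=0$. For $\kappa>1$, let $\rho_m=1/\mathsf T_{m-1}\big(\tfrac{\kappa+1}{\kappa-1}\big)$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$.

**Theorem 3.** Let $m\ge2$, and consider problems with $\lambda I\preceq C\preceq\kappa\lambda I$ in the i.i.d. setting.

(a) Some $(0,m)$-rule satisfies $\langle\bar h_P(\theta),\nabla J_P(\theta)\rangle<0$ whenever $\chi_P(\theta)>\rho_m$.

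(b) Suppose $m\le N/2+1$, and let $\lambda$ be small enough in terms of $N,\kappa,\gamma$. There is a finite family of such problems, on one two-action model, with the following property. Every $(0,m)$-rule has a member $P$ of the family with $\chi_P(0)=\rho_m$ and $\langle\bar h_P(0),\nabla J_P(0)\rangle\ge0$.

The proof is in Appendix E. For $\kappa\ge2$, small $\epsilon$ and large $N$, guaranteeing descent down to $\chi^2=\epsilon$ therefore takes $\Theta(\sqrt\kappa\log(1/\epsilon))$ samples per update.

## VI. Discussion

The value of $k^*(m)$ between the two bounds of Corollary 2 remains open. The factor of two enters our proof because a change of features acts quadratically on $C$.

Theorem 1 concerns nondegenerate equilibria and a fixed cap on the number of samples per update. It does not cover auxiliary states that never converge, or random batch sizes with unbounded support.

The upper bounds show which designs are possible. They do not improve the total sample complexity of [1], and their constants can grow exponentially with $m$.

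## VII. Conclusion

For the objective analyzed in [1], reading $m\le N+1$ samples per update can replace $m-1$ auxiliary weights and cannot replace more than $2m-1$. With any fixed batch size, an exact rule keeps all but a constant number of the auxiliary weights of Greedy-GQ. Removing the second timescale entirely requires $(N+1)$-fold sampling.

## Appendix A: Proof of Theorem 1

For complex $N\times N$ matrices $A$ and $C$, with $C$ symmetric, let $\mathcal M(A,C)$ be the $(2N-1)\times N$ matrix formed by the rows of $A^\top$ and the first $N-1$ rows of $C$. Define

$$\mathcal W=\{(A,C):\operatorname{rank}\mathcal M(A,C)<N\}.$$

Thus $(A,C)\in\mathcal W$ exactly when some $\omega\neq0$ satisfies $A^\top\omega=0$ and $C\omega\in\mathbb Ce_N$.

**Proposition 1** (proof in Appendix B). Let $Y\subset\mathcal W$ be an irreducible variety of codimension $d$ in the space of pairs $(A,C)$. Suppose that $d$ polynomials of degree at most $m$ vanish on $Y$ and have independent differentials at some point of $Y$. Then $d+2m\ge2N+1$.

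For part (b), we use the real set

$$\mathcal V=\{(A,f,C):\ C=C^\top,\ \text{and }A^\top\omega=0,\ f=C\omega\text{ for some }\omega\ne0\}.$$

**Lemma 2.** A polynomial $q(A,f,C)$ of degree at most $N$ that vanishes on a nonempty relatively open subset of $\mathcal V$ does not depend on $f$.

*Proof.* The set $\mathcal V$ is the image of $\{\omega\neq0\}$ under the polynomial map

$$(B,\omega,C)\mapsto\big((\|\omega\|^2I-\omega\omega^\top)B,\ C\omega,\ C\big).$$

The composition of $q$ with this map vanishes on an open set, so $q$ vanishes on all of $\mathcal V$.

The set $\mathcal V$ is preserved when $f$, $C$, or any one column of $A$ is multiplied by a nonzero scalar. We may therefore assume that $q$ is homogeneous in each of them. Suppose it has positive degree in $f$, involves exactly $p$ columns of $A$, and has degree $e$ in $C$. Then $p+e\le N-1$.

Choose those $p$ columns and $f$ arbitrarily, and set the other columns to zero. Let $C=\sum_{i=1}^ec_i\xi_i\xi_i^\top$, with arbitrary $c_i$ and $\xi_i$. Some $\omega\ne0$ is orthogonal to the $p$ columns and to every $\xi_i$. Choose a symmetric $E$ with $E\omega=f$. Then $(C+\epsilon E)(\omega/\epsilon)=f$, so $(A,f,C+\epsilon E)\in\mathcal V$ for $\epsilon\ne0$. Letting $\epsilon\to0$ gives $q(A,f,C)=0$.

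The coefficient of $c_1\cdots c_e$ in this identity is $e!$ times the polarization of $q(A,f,\cdot)$ at $(\xi_1\xi_1^\top,\dots,\xi_e\xi_e^\top)$. Rank-one matrices span $\mathrm{Sym}_N$, so $q=0$. ∎

We now prove the theorem.

**Step 1: a correct branch.** By the implicit function theorem, the pairs $(P,x)$ with $x$ a nondegenerate equilibrium are covered by countably many graphs of $C^1$ maps $x(P)=(\theta(P),w(P))$ over open balls. On each ball, the condition $\nabla J_P(\theta(P))=0$ is closed and the condition $J_P(\theta(P))>0$ is open. If $\mathcal E$ is not meagre, both conditions hold on a nonempty open set $\mathcal O$ for one branch.

If $h$ is analytic, so is each map $P\mapsto\nabla J_P(\theta(P))$. Such a map vanishes identically or on a null set. Hence $\mathcal O$ also exists if $\mathcal E$ is not null. We show that $\mathcal O$ cannot exist.

**Step 2: equations for a level set.** Restrict to an affine space $\mathbb A$ of laws with a fixed marginal $\mu$, chosen to meet $\mathcal O$. The law of a batch is $\prod_iP(O_i)$ in the i.i.d. setting and $\prod_iP(O_i)/\prod_{i\ge2}\mu(s_i)$ in the Markovian setting. In both cases, $P\mapsto\bar h_P(x)$ is a polynomial of degree at most $m$ on $\mathbb A$.

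Choose $P_1\in\mathcal O\cap\mathbb A$ at which the derivative $Dx$ along $\mathbb A$ has maximal rank, and put $x_1=x(P_1)$. By the constant rank theorem, the level set $Y_1=\{P\in\mathbb A:x(P)=x_1\}$ is a manifold near $P_1$, of codimension at most $N+k$.

The coordinates $q_i$ of $P\mapsto\bar h_P(x_1)$ vanish on $Y_1$. Along $Y_1$ we have $\partial_P\bar h=-(\partial_x\bar h)Dx$, with $\partial_x\bar h$ invertible. So the $dq_i$ span the conormal space of $Y_1$, that is, the annihilator of its tangent space.

By Assumption 1, the values $(A,f,C)$ of $(A_P,F_P,C_P)$ at $\theta(P_1)$ can be completed by further coordinates $\varrho$ to an affine coordinate system on $\mathbb A$. On $Y_1$,

$$A^\top C^{-1}f=0,\qquad f\ne0.\tag{2}$$

**Step 3: part (a).** Choose a point of $Y_1$ at which $(f,\varrho)|_{Y_1}$ has maximal rank, and fix $(f,\varrho)$ at its value there. The resulting slice $Y_2$ is locally a manifold with tangent space $TY_1\cap\ker d(f,\varrho)$. Its conormal space in the space of pairs $(A,C)$ is therefore spanned by the restricted $dq_i$. In particular, its codimension $d$ is at most $N+k$.

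Select $d$ of the restricted polynomials with independent differentials. Locally, their real zero set is a manifold that contains $Y_2$ and has the same dimension, so it equals $Y_2$.

A substitution $(A,f,C)\mapsto(g^\top A,g^\top f,g^\top Cg)$ with $g$ invertible preserves (2), so we may assume $f=e_N$. Then the maximal minors of $\mathcal M$ vanish on $Y_2$. The local complex zero set of the selected polynomials is the complexification of $Y_2$. The minors therefore vanish on it, and hence on the irreducible component that contains it. Proposition 1 gives $N+k+2m\ge2N+1$, contradicting (a).

**Step 4: part (b).** The equations (2) define a manifold of codimension $N$, since $A\mapsto A^\top C^{-1}f$ is onto. When $k=0$, the manifold $Y_1$ has codimension at most $N$, so the two coincide locally.

By Lemma 2, applied for each fixed $\varrho$, the $q_i$ do not depend on $f$. Every $f$-direction is thus tangent to $Y_1$. Differentiating (2) in $f$ gives $A=0$ at every nearby point of $Y_1$. But for $N\ge2$, every solution of (2) has nearby solutions with $A\neq0$. This is a contradiction. ∎

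## Appendix B: Proof of Proposition 1

Let $\mathbb X$ be the complex vector space of triples $(A,C,\tau)$, where $\tau$ is a homogenizing scalar. Let $GL_N$ act by

$$g\cdot(A,C,\tau)=(g^{-\top}A,\ g^{-\top}Cg^{-1},\ \tau).$$

Let $U$ be the group of upper triangular matrices with unit diagonal. For $g\in U$ we have $g^{-\top}e_N=e_N$, so the action sends a kernel vector $\omega$ of $\mathcal M$ to $g\omega$. Hence $U$ preserves $\mathcal W\times\mathbb C$.

Put $e=d(m-1)$. At a smooth point $y$ of a variety of codimension $d$ in $\mathbb X$, let $L_y\subset\bigwedge^d\mathbb X^*$ be the top exterior power of the conormal space. It is a line.

Call an irreducible cone $Z\subset\mathcal W\times\mathbb C$ of codimension $d$ in $\mathbb X$ **admissible** if, for some $r\ge1$, there is a nonzero rational map $\Phi:Z\dashrightarrow(\bigwedge^d\mathbb X^*)^{\otimes r}$ such that:

1. $\Phi$ is homogeneous of degree $re$;
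2. the entries of $\Phi$ are integral over the coordinate ring $\mathbb C[Z]$;
3. $\Phi(y)\in L_y^{\otimes r}$ for general $y\in Z$.

Integrality implies that $\Phi$ is regular at smooth points and bounded on bounded sets. Therefore property 3 holds at every smooth point, and for some constant $K$,

$$\|\Phi(y)\|\le K\|y\|^{re}.\tag{3}$$

An admissible cone exists. Homogenize the given polynomials to forms $\tilde q_1,\dots,\tilde q_d$ of degree $m$. Take the closure of the cone over $Y\times\{1\}$, with $r=1$ and $\Phi=d\tilde q_1\wedge\dots\wedge d\tilde q_d$.

**Lemma 3.** There is a $U$-invariant admissible cone.

*Proof.* The group $U$ has a chain of connected normal subgroups $1=U_0\subset U_1\subset\dots\subset U$ in which $U_i$ is generated by $U_{i-1}$ and one group $g(t)=I+tE_{jl}$, $j<l$. It suffices to turn a $U_{i-1}$-invariant admissible cone $Z$ into a $U_i$-invariant one.

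*The limit cone.* Let $\mathcal Z$ be the closure of

$$\{(g(1/\epsilon)y,\ \epsilon):y\in Z,\ \epsilon\ne0\}\subset\mathbb X\times\mathbb C .$$

It is irreducible of dimension $\dim Z+1$. Its fiber $Z_0$ at $\epsilon=0$ contains the origin, and has pure dimension $\dim Z$ by Krull's theorem. This fiber consists of the limits of $g(t_n)y_n$ with $y_n\in Z$ and $|t_n|\to\infty$. It is therefore a cone in $\mathcal W\times\mathbb C$. It is invariant under each $g(t)$, and under $U_{i-1}$ because that subgroup is normal. By connectedness, each component of $Z_0$ is a $U_i$-invariant cone.

*The limit form.* Let $\mathcal Z'$ be the normalization of $\mathcal Z$. The map

$$\Psi(y,\epsilon)=g(1/\epsilon)\,\Phi\big(g(-1/\epsilon)y\big)$$

is regular on $\mathcal Z'$ away from $\epsilon=0$. For each component $D$ of $\{\epsilon=0\}\subset\mathcal Z'$, let $\operatorname{ord}_D\Psi$ be the least order of an entry of $\Psi$ along $D$. Write

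$$\min_D\frac{\operatorname{ord}_D\Psi}{\operatorname{ord}_D\epsilon}=\frac ab,\qquad a\in\mathbb Z,\quad b\in\mathbb Z_{\ge1}.$$

Then $\Psi'=\epsilon^{-a}\Psi^{\otimes b}$ has no poles, so it is regular on the normal variety $\mathcal Z'$. It is not identically zero on a component $D$ that attains the minimum. Scaling of $y$ lifts to $\mathcal Z'$, and $\Psi'$ is homogeneous of degree $bre$ under it. The component $D$ maps finitely onto a component $Z'$ of $Z_0$.

*Conormality.* Near a general point of $D$, the variety $\mathcal Z'$ is smooth, $\epsilon$ is a power of a local analytic coordinate $z$, and $D\to Z'$ is a local isomorphism. The nearby level sets of $z$ are immersed in translates of $Z$, and $\Psi'$ takes values in the $br$-th powers of their conormal lines. Their tangent spaces converge to that of $D$ as $z\to0$. Hence $\Psi'|_D$ takes values in the $br$-th power of the conormal line of $Z'$.

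*Descent to $Z'$.* For general $y\in Z'$, let $\Phi'(y)$ be the tensor product of the values of $\Psi'$ at all preimages of $y$ in $D$. These values lie on one line, so their order is irrelevant and $\Phi'$ is a rational map on $Z'$. It is nonzero. Its entries are products of conjugates of integral elements, so they are integral. Thus $Z'$ is admissible, with $r'=br\deg(D\to Z')$. ∎

Fix a $U$-invariant admissible cone $Z$, with its map $\Phi$.

**Step 1: conormal vectors forced by the kernel.** Let $c\le N$ be the least integer such that the first $c$ columns of $\mathcal M$ are dependent everywhere on $Z$. Choose a smooth point $y$ at which $\Phi(y)\ne0$ and the first $c-1$ columns are independent. Near $y$ on $Z$, the matrix $\mathcal M$ has a unique kernel vector $\omega\in e_c+\operatorname{span}(e_1,\dots,e_{c-1})$, and this vector varies holomorphically. After translating both $y$ and $\Phi$ by an element of $U$, we may assume that $\omega=e_c$ at $y$.

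Differentiate $\mathcal M\omega=0$ along a tangent vector $\xi$ of $Z$ at $y$. This shows that $\mathcal M(\xi)e_c$ lies in the span of the first $c-1$ columns of $\mathcal M(y)$. The entries of $\mathcal M(\xi)e_c$ are the values on $\xi$ of the $2N-1$ coordinate covectors

$$dA_{cj}\quad(j\le N),\qquad dC_{jc}\quad(j<N).\tag{4}$$

So the conormal space at $y$ contains a subspace of their span of dimension $\ell=2N-c$. In particular,

$$N\le\ell\le d.\tag{5}$$

**Step 2: an upper bound on a degree.** Let $\nu$ span $L_y$. For $t\in\mathbb C^{c-1}$, put

$$g(t)=(I+t_1E_{12})(I+t_2E_{23})\cdots(I+t_{c-1}E_{c-1,c}).$$

Its inverse is $I-\sum_it_iE_{i,i+1}$. Hence $g(t)y$ has degree at most two in $t$, and it is always a smooth point of $Z$. By (3), $\Phi(g(t)y)$ is a polynomial of degree at most $2re$.

By conormality, $\Phi(g(t)y)=\psi(t)\,(g(t)\nu)^{\otimes r}$ for a scalar function $\psi$. The polynomial vector $g(t)\nu$ never vanishes, so $\psi$ is a polynomial. Also $\psi(0)\neq0$. Therefore

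$$\deg_t\big(g(t)\nu\big)\le2e=2d(m-1).\tag{6}$$

**Step 3: a lower bound on the same degree.** Under the diagonal subgroup of $GL_N$, the covectors $dA_{ij}$, $dC_{ij}$ and $d\tau$ have weights $e_i$, $e_i+e_j$ and $0$. Expand $\nu$ in wedge products of coordinate covectors. By Step 1, each product that occurs contains at least $\ell$ covectors from (4). Since $\ell\ge N$, at least one of them is of the form $dA_{cj}$. Thus every weight $p\in\mathbb Z_{\ge0}^N$ that occurs in $\nu$ satisfies

$$p_c\ge\ell,\qquad\sum_ip_i\le2d-1 .$$

Fix one such weight. We use a standard fact about finite-dimensional $\mathfrak{sl}_2$-modules: if $p'_{i+1}\ge p'_i$, then $E_{i,i+1}^{\,p'_{i+1}-p'_i}$ is injective on the weight space of $p'$, and it exchanges these two entries of the weight.

Start from the weight-$p$ component of $\nu$. For $i=c-1,\dots,1$ in turn, apply $E_{i,i+1}^{a_i}$ with $a_i=\max(0,p'_{i+1}-p'_i)$, where $p'$ is the current weight. Before step $i$ we have $p'_{i+1}\ge p_c$ and $p'_i=p_i$, so $a_i\ge p_c-p_i$. The result is nonzero. Distinct weight components of $\nu$ are sent to distinct weights, so

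$$E_{12}^{a_1}\cdots E_{c-1,c}^{a_{c-1}}\,\nu\ne0 .$$

Up to a positive factor, this vector is the coefficient of $\prod_it_i^{a_i}$ in $g(t)\nu$. Hence

$$\deg_t\big(g(t)\nu\big)\ \ge\ \sum_{i<c}(p_c-p_i)\ =\ c\,p_c-\sum_{i\le c}p_i\ \ge\ c\ell-2d+1.\tag{7}$$

**Step 4: conclusion.** By (6) and (7), $2dm>c\ell=\ell(2N-\ell)$. The function $u\mapsto u(2N-u)$ decreases for $u\ge N$, so (5) gives $2dm>d(2N-d)$. Thus $d+2m\ge2N+1$. ∎

## Appendix C: Proof of Lemma 1

**The model.** A state is a label $(u,r)$ with $\|u\|\le1$ and $|r|\le1$. At this state, action $0$ has feature $0$ and action $1$ has feature $u$. The reward for entering it is $r$. Then

$$\bar V_{(u,r)}(\theta)=\tfrac12u^\top\theta+v(u^\top\theta),\qquad v(z)=\tfrac z2\tanh(\sigma z/2).$$

Put $b=\gamma/6$, and let $\mathcal S$ be the finite set of labels used below and in Appendix E.

Start from the law under which $s$ and $s'$ are independent and uniform and $a=0$. It has $F=0$ and $C=0$. Moving mass from $(s,0,s')$ to $(s,1,s')$ preserves the joint law of $(s,s')$. Any total mass up to $|\mathcal S|^{-2}$ can be moved in this way.

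The **move** $[\xi,r,\zeta]$ transfers equal masses at the two pairs

$$s=(\pm\xi,\,0),\qquad s'=\big(\pm\tfrac2\gamma(\xi+\zeta),\ \pm r\big),$$

with matching signs. Since $v$ is even, its contributions cancel. Per unit mass, the move adds

$$\xi\xi^\top\ \text{ to }C,\qquad \xi\,(r+\zeta^\top\theta)\ \text{ to }F(\theta).\tag{8}$$

**Richness.** Signed combinations of $[be_i,0,0]$ and $[b(e_i+e_j),0,0]$ change $C$ arbitrarily and leave $F$ fixed. Together with $[be_i,1,0]$ and $[be_i,0,be_j]$, they also add an arbitrary affine map to $F$. This proves Assumption 1.

**The open set.** Give a small mass $\epsilon$ to each move $[be_i,0,be_i]$. Also transfer mass $\epsilon/2$ at each of the two pairs $s=(be_1,0)$, $s'=(\pm e_1,1)$. The resulting law $P_0$ has a diagonal matrix $C\succ0$, and

$$F(\theta)=\epsilon b\,\big(1+\gamma v(\theta_1),\ b\theta_2,\dots,b\theta_N\big).$$

Hence $J_{P_0}=c_1(1+\gamma v(\theta_1))^2+c_2\sum_{i\ge2}\theta_i^2$ for some $c_1,c_2>0$. At the origin this function is positive, and its Hessian is positive definite because $v''(0)=\sigma/2$.

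We have $zv'(z)\ge v(z)\ge0$. The ratio $(1+\gamma v(z))v(z)/z^2$ is positive and has positive limits at zero and at infinity. So $\langle\nabla J_{P_0}(\theta),\theta\rangle\ge c_3\|\theta\|^2$ for some $c_3>0$. Since $v'$ is bounded, for $P$ near $P_0$ we also have

$$\|\nabla J_P(\theta)-\nabla J_{P_0}(\theta)\|\le K\|P-P_0\|(1+\|\theta\|).$$

Fix a sufficiently small closed ball about the origin. For $P$ close enough to $P_0$, we have $J_P>0$ and $\nabla^2J_P\succ0$ on this ball, and $\langle\nabla J_P(\theta),\theta\rangle>0$ on its boundary and outside it. Thus $J_P$ has exactly one stationary point, with the stated properties. The law $P_0$ lies in the closure of $\mathcal P$, so a small neighborhood of it meets $\mathcal P$ in the required set $\mathcal U$. ∎

## Appendix D: Proof of Theorem 2

By Cramer's rule, $\hat\Delta$ and each entry of $\operatorname{adj}(\hat C)\hat b$ is a determinant with independent rows. Its mean is therefore the determinant of the mean rows. With $\Delta=\det C_{II}>0$, this gives

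$$\mathbb E\hat\Delta=\Delta,\qquad\mathbb E\hat\omega=\Delta\,\omega,\qquad\omega=\big(C_{II}^{-1}(F_I-C_{IK}w),\ w\big).$$

Let $z=w-\omega_K^*(\theta)$. Then $\omega-\omega^*=(-C_{II}^{-1}C_{IK}z,\ z)$. The sample $O_m$ is independent of $(\hat\Delta,\hat\omega)$. By (1), the mean directions of the two updates are

$$\bar G=\Delta\big(-\tfrac12\nabla J+B(\theta)z\big),\qquad\bar H=-\Delta Sz .$$

Here $B$ is a smooth matrix function, and $S=C_{KK}-C_{KI}C_{II}^{-1}C_{IK}\succeq\lambda I$.

Both directions vanish exactly when $z=0$ and $\nabla J=0$. In the coordinates $(\theta,z)$, the Jacobian at such a point is block triangular, with diagonal blocks $-\frac\Delta2\nabla^2J$ and $-\Delta S$. This proves (a).

For (b), we couple the tracking error to the gradient norm, as in [1]. Let $L=J+\|z\|^2$. On $\{\|x\|\le R\}$ there is a constant $K_1$ such that

$$\langle\nabla L,(\eta\bar G,\bar H)\rangle\le\Delta\Big(-\tfrac\eta2\|\nabla J\|^2+\eta K_1\|z\|\big(\|\nabla J\|+\|z\|\big)-2\lambda\|z\|^2\Big).$$

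If $\eta(K_1^2+K_1)\le2\lambda$, Young's inequality bounds the right side by $-\frac{\Delta\eta}4\|\nabla J\|^2$. The updates are bounded on this ball and $L$ is smooth. So on the event $\{t<\tau_R\}$,

$$\mathbb E[L(x_{t+1})\mid x_0,\dots,x_t]\le L(x_t)-\tfrac{\beta\Delta\eta}4\|\nabla J(\theta_t)\|^2+K_2\beta^2 .$$

Sum over $t<\min(T,\tau_R)$ and use $L\ge0$. The average in (b) is then at most $4(L(x_0)+K_2)/(\Delta\eta\sqrt T)$. ∎

## Appendix E: Proof of Theorem 3

Put $n=m-1$ and

$$Q(c)=\rho_m\,\mathsf T_n\Big(\frac{\kappa+1-2c}{\kappa-1}\Big).$$

Then $Q(0)=1$ and $|Q|\le\rho_m$ on $[1,\kappa]$. Write $Q(c)=1-c\,p(c)$, where $p$ has degree $m-2$.

**Part (a).** Expand $-\lambda^{-1}A^\top p(C/\lambda)F$ in powers of $C$. Each term has at most $m$ factors, and we estimate each factor from its own sample. The resulting rule satisfies

$$\big\|\bar h+\tfrac12\nabla J\big\|=\big\|A^\top C^{-1/2}Q(C/\lambda)C^{-1/2}F\big\|\le\rho_m\|C^{-1/2}A\|\sqrt J .$$

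When $\chi>\rho_m$, this is smaller than $\frac12\|\nabla J\|$, so $\bar h$ is a descent direction.

**Part (b).** For $i=1,\dots,2n$, let

$$u_i=(-1)^i,\qquad c_i=\tfrac{\kappa+1}2-\tfrac{\kappa-1}2\cos(\pi i/n)\in[1,\kappa].$$

By orthogonality of the characters of $\mathbb Z/2n$,

$$\sum_iu_ic_i^{\,j}=0\qquad\text{for }0\le j\le m-2.\tag{9}$$

Since $Q(c_i)=\rho_mu_i$, it follows that

$$\sum_i\frac{u_i}{c_i}=\sum_i\frac{u_iQ(c_i)}{c_i}=\rho_m\sum_i\frac1{c_i}.\tag{10}$$

Define two random problems, labelled $+$ and $-$, as follows. Permute the pairs $(u_i,c_i)$ uniformly at random, and draw independent uniform signs $\tau_i$. Set $f_i=\tau_i/2$ and $a_i=\pm u_i\tau_i/2$. For $2n<i\le N$, set $c_i=1$ and $a_i=f_i=0$.

In the model of Appendix C, for each $i$ and each pair of signs $\epsilon_1,\epsilon_2$, give the move $[be_i,\ \epsilon_1b,\ \epsilon_2be_1]$ the nonnegative mass

$$\frac{\lambda}{4b^2}\,(c_i+\epsilon_1f_i+\epsilon_2a_i).$$

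This is feasible for small $\lambda$. By (8), $C=\lambda\operatorname{diag}(c)$ and $F(\theta)=\lambda(f+a\theta_1)$. At $\theta=0$, with sums over $i\le2n$,

$$\tfrac12\nabla J=\pm\frac\lambda4\sum_i\frac{u_i}{c_i}\,e_1,\qquad J=\|C^{-1/2}A\|^2=\frac\lambda4\sum_i\frac1{c_i}.$$

By (10), every realization has $\chi(0)=\rho_m$, and its gradient points along $\pm e_1$ according to its label.

The law $P$ is affine in $(a,f,c)$. So the first coordinate of $\bar h_P(0)$ is a polynomial of degree at most $m$ in these variables. Averaging over the signs $\tau_i$ keeps only the monomials whose total degree in each pair $(a_i,f_i)$ is even. In those monomials, a factor $\pm u_i$ that does not cancel uses at least two units of degree.

Now average over the permutation. By inclusion–exclusion, the result is a polynomial in the sums $\sum_ic_i^j$ and the sums $\pm\sum_iu_ic_i^j$, where $j\le m-2$ in the latter. The latter vanish by (9). Hence the first coordinate of $\bar h_P(0)$ has the same average under both labels.

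Descent would require this coordinate to be negative on every $+$ problem and positive on every $-$ problem, which is impossible. ∎
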